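# Krasnosel'skii–Mann iterations for nonexpansive semigroups with arbitrary sampling times: convergence of residuals and an exact spectral criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study iterations that average a one-parameter nonexpansive semigroup against an arbitrary sequence of probability measures. The semigroup acts in a real Hilbert space and has a common fixed point. By constructing a Lyapunov function that is valid for all sampling times at once, we prove that every residual $\|x_n-T_sx_n\|$ has a limit. We then determine exactly which sequences of measures give weak convergence to a common fixed point, from every starting index, for all semigroups with spectrum in a prescribed set. Both results extend to the Krasnosel'skii–Mann iteration with double inertial steps, under the parameter conditions of Sunthrayuth et al. With arbitrary times $t_n\ge0$, that iteration converges in this sense for all semigroups if and only if $\sum\sin^2(\omega t_n)=\infty$ for every $\omega>0$. It does so for all uniformly asymptotically regular semigroups if and only if $\sum t_n=\infty$.

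**Keywords:** Nonexpansive semigroup, common fixed point, inertial iteration, weak convergence, asymptotic regularity.

**2020 MSC:** 47H09, 47H20, 47H25, 47J26.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A *nonexpansive semigroup* on $C$ is a family $\mathcal S=\{T_t:t\ge0\}$ of nonexpansive self-mappings of $C$ such that $T_0=I$, $T_{s+t}=T_sT_t$, and $t\mapsto T_tx$ is continuous for each $x$. We always assume that the set $F(\mathcal S)$ of common fixed points is nonempty.

The Krasnosel'skii–Mann iteration for $\mathcal S$ uses one time $t_n\ge0$ in each step:

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT_{t_n}x_n,\qquad \alpha_n\in[0,1].\tag{1.1}$$

For a single mapping, $\sum\alpha_n(1-\alpha_n)=\infty$ gives weak convergence [16]. For a semigroup, the choice of the times matters as well.

For $C=H$, Sunthrayuth, Muangchoo, Nithiarayaphaks and Siramaneerat [17] considered the version with double inertial steps (see also [8]):

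$$\begin{cases}z_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=x_n+\delta_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\alpha_n)y_n+\alpha_nT_{t_n}z_n.\end{cases}\tag{1.2}$$

Their parameter condition is the following.

**(A)** The sequences $\{\alpha_n\},\{\delta_n\},\{\theta_n\}$ are nondecreasing, $0\le\delta_n\le\theta_n\le1$, and for some $\epsilon_0>2$,
$$0<\alpha\le\alpha_n\le1/(1+\epsilon_0),\qquad \delta_n\le\delta<1-\sqrt{2/\epsilon_0}.$$

They obtained weak convergence when $t_n\to\infty$ and $\mathcal S$ is *uniformly asymptotically regular* (u.a.r.). This means that for each $s$, $\|T_{t+s}x-T_tx\|\to0$ as $t\to\infty$, uniformly on bounded sets. They also compared the times $\sqrt n$, $2n$, $n^2+1$ and $n!$ numerically. The u.a.r. hypothesis excludes all persistent oscillation, even a rotation of the plane. We ask which times work without it.

Earlier results for general semigroups give sufficient conditions. Following the ergodic theorem of Baillon and Brezis [4], Atsushiba and Takahashi [2] replaced $T_{t_n}$ by asymptotically invariant means. Suzuki treated (1.1) on compact sets when $t_{n+1}-t_n\to0$ and $\liminf t_n<\limsup t_n$ [18], and gave schemes built from two incommensurable times [19]. Cortild and Peypouquet [6] proved weak convergence of double inertial iterations for asymptotically demiclosed families of mappings. Arbitrary times lead instead to an unrestricted product problem, in the spirit of [1, 9], with infinitely many nonlinear factors.

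We treat arbitrary times and, more generally, the iteration

$$x_{n+1}=\int_{[0,\infty)}T_tx_n\,d\nu_n(t),\tag{1.3}$$

where the $\nu_n$ are arbitrary Borel probability measures. There are two main results.

1. For every $s\ge0$, $\lim_n\|x_n-T_sx_n\|$ exists (Theorem 4.9). No condition on $\{\nu_n\}$ is needed. The proof rests on a displacement estimate with absolute constants (Theorem 4.6).
2. A Fourier condition on $\{\nu_n\}$ is necessary and sufficient for weak convergence to a common fixed point, from every starting index, over all semigroups with spectrum in a given set (Theorem 4.10).

The times may accumulate at both $0$ and $\infty$, in any order. We assume no compactness and no continuity in $t$ that is uniform in $x$. For (1.2) under (A), the criterion for the class of all semigroups is

$$\sum_{n=1}^\infty\sin^2(\omega t_n)=\infty\quad\text{for every }\omega>0.\tag{1.4}$$

Section 2 collects the tools, and Section 3 derives the criterion from linear examples. Section 4 proves the main results. Section 5 applies them to inertial iterations, and Section 6 examines particular times.

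## 2. Preliminaries

We write $\iota_t$ for the unit mass at $t$, and put $\hat\nu(\omega)=\int e^{i\omega t}d\nu(t)$ and $\hat f(\omega)=\int e^{i\omega t}f(t)\,dt$.

Let $\mu$ be a probability measure and $f$ a bounded strongly measurable function with values in a Hilbert space. We set
$$\operatorname{Var}_\mu f=\tfrac12\iint\|f(a)-f(a')\|^2d\mu(a)\,d\mu(a').$$
For every $x$,

$$\int\|x-f\|^2d\mu=\Big\|x-\int f\,d\mu\Big\|^2+\operatorname{Var}_\mu f.\tag{2.1}$$

For a mixture $\mu=\int\mu_t\,d\nu(t)$,

$$\operatorname{Var}_\mu f=\int\operatorname{Var}_{\mu_t}f\,d\nu(t)+\operatorname{Var}_\nu\Big(t\mapsto\int f\,d\mu_t\Big).\tag{2.2}$$

The mapping $S_\nu x=\int T_tx\,d\nu(t)$ is nonexpansive on $C$. By (2.1),

$$\|S_\nu x-p\|^2+\operatorname{Var}_\nu(T_tx)\le\|x-p\|^2,\qquad p\in F(\mathcal S).\tag{2.3}$$

We put $D_h(x)=\sup_{0\le s\le h}\|x-T_sx\|$. The semigroup law gives

$$\max\{\|x-T_{s+t}x\|,\ \|x-T_{|s-t|}x\|\}\le\|x-T_sx\|+\|x-T_tx\|.\tag{2.4}$$

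For a free ultrafilter $\mathcal U$ on $\mathbb N$, the *ultrapower* $\tilde H$ consists of the bounded sequences in $H$ modulo those with $\lim_{\mathcal U}\|v_j\|=0$. It is a Hilbert space with inner product $\lim_{\mathcal U}\langle v_j,v'_j\rangle$, and it contains $H$ as the constant sequences [10]. The orthogonal projection $\Pi:\tilde H\to H$ sends $[v_j]$ to its weak limit along $\mathcal U$.

**Lemma 2.1** ([13]). *Let $\emptyset\ne F\subset H$. If $\lim\|x_n-p\|$ exists for every $p\in F$ and all weak cluster points of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$.*

The next lemma is essentially contained in [17].

**Lemma 2.2.** *Assume* (A), *and put $a_n=(1-\alpha_n)\delta_n+\alpha_n\theta_n$. Then $\bar a:=\sup a_n<1$. If the $T_{t_n}$ in* (1.2) *are replaced by any nonexpansive mappings $S_n$ with a common fixed point $p$, then $\Delta_n=x_n-x_{n-1}$ satisfies $\sum\|\Delta_n\|^2<\infty$.*

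*Proof.* By (A), $\{a_n\}$ is nondecreasing and $a_n\le1-\frac23(1-\delta)$. Put $\varphi_n=\|x_n-p\|^2$. Lemma 4.4 and inequality (4.9) of [17] use the mapping only through $\|S_nz_n-p\|\le\|z_n-p\|$. They give
$$\varphi_{n+1}\le(1+a_n)\varphi_n-a_n\varphi_{n-1}+b_n\|\Delta_n\|^2-c_n\|\Delta_{n+1}\|^2,$$
where $b_n\ge0$ and $c_n-b_{n+1}\ge c:=\epsilon_0(1-\delta)^2-2>0$.

Hence $\Theta_n=\varphi_n-a_n\varphi_{n-1}+b_n\|\Delta_n\|^2$ satisfies $\Theta_{n+1}\le\Theta_n-c\|\Delta_{n+1}\|^2$. Since $\varphi_n\le\bar a\varphi_{n-1}+\Theta_1$, the sequence $\{\varphi_n\}$ is bounded. So $\{\Theta_n\}$ is bounded below, and the claim follows. □

## 3. Motivation from linear dynamical systems

On $\mathbb C=\mathbb R^2$, the equations $\dot x=-x$ and $\dot x=i\omega x$, with $\omega>0$, generate nonexpansive semigroups whose only common fixed point is $0$. A step of (1.3) multiplies $x_n$ by $\int e^{-t}d\nu_n$ in the first case and by $\hat\nu_n(\omega)$ in the second. For a set $\Sigma\subset(0,\infty)$, this suggests two conditions:

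**(C1)** $\displaystyle\sum_n\int\min\{t,1\}\,d\nu_n(t)=\infty$;

**(C2)** $\displaystyle\sum_n\big(1-|\hat\nu_n(\omega)|^2\big)=\infty$ for every $\omega\in\Sigma$.

If one of these series converges, the corresponding product does not tend to $0$, provided that it starts after its finitely many vanishing factors. For this reason our equivalences allow the iteration to start at any index. When $\Sigma\ne\emptyset$, (C2) implies (C1), because

$$1-|\hat\nu(\omega)|^2\le2\big(1-\operatorname{Re}\hat\nu(\omega)\big)\le2\int\min\{\omega t,2\}\,d\nu(t).\tag{3.1}$$

The frequencies of a nonlinear semigroup are described by a variant of the Beurling spectrum.

**Definition 3.1.** Let $\mathcal N$ be the set of real $f\in L^1(0,\infty)$ such that $\int f=0$ and $\int f(s)T_{s+t}x\,ds\to0$ as $t\to\infty$, uniformly for $x$ in bounded sets. The *spectrum* of $\mathcal S$ is
$$\operatorname{sp}(\mathcal S)=\{\omega>0:\hat f(\omega)=0\text{ for all }f\in\mathcal N\}.$$

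**Example 3.2.** Let $g(s)=s^3e^{-s}$ for $s>0$. Its transform has no zeros.

If $\mathcal S$ is u.a.r., then $g'\in\mathcal N$ by dominated convergence, so $\operatorname{sp}(\mathcal S)=\emptyset$. This applies to $T_t=e^{-t}$. For $T_t=e^{i\omega t}$ we have $g'''+\omega^2g'\in\mathcal N$, so $\operatorname{sp}(\mathcal S)\subset\{\omega\}$.

For a linear semigroup, $T_s$ commutes with $S_\nu$, and so all residuals decrease. For a nonlinear semigroup the commutation error in step $n$ is bounded by the standard deviation of $T_tx_n$. By (2.3) these bounds are square summable, but they need not be summable. This is the difficulty that the next section overcomes.

## 4. Main results

Let $\{x_n\}$ be generated by (1.3). We translate a common fixed point to $0$ and replace $C$ by its intersection with the closed ball of radius $R=\|x_1\|$ about $0$. This set is invariant. By (2.3),

$$r_n^2:=\operatorname{Var}_{\nu_n}(T_tx_n)\le\|x_n\|^2-\|x_{n+1}\|^2.\tag{4.1}$$

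### 4.1. A Lyapunov function for all sampling times

We compare points with orbits that carry an artificial past. The function $V$ below records how far this past is from being an orbit. It plays a role like that of the error term in the transportation formula for enlargements of monotone operators [5].

**Definition 4.1.** For bounded measurable functions $u:\mathbb R\to H$ and $V:\mathbb R\to\mathbb R$, put
$$\Phi_s(x)=\|x-u(s)\|^2+V(s),\qquad J(s,s')=\|u(s)-u(s')\|^2+V(s)+V(s').$$
The pair $(u,V)$ is a *history* if:

- (H1) $u(0)\in C$, and $u(s)=T_su(0)$ and $V(s)=0$ for $s\ge0$;
- (H2) $\Phi_{s+t}(T_tx)\le\Phi_s(x)$ for $x\in C$, $s\in\mathbb R$, $t\ge0$;
- (H3) $J(s+t,s'+t)\le J(s,s')$ for $s,s'\in\mathbb R$, $t\ge0$.

Taking $s=s'$ in (H3) shows that $V\ge0$.

Let $\rho_a$ denote the probability measure with density $e^{s-a}1_{\{s\le a\}}$, and also that density. Let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_0;H)$. For a history, put $u_a=u(a+\cdot)$, $\bar u(a)=\int u\,d\rho_a$, and
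$$\kappa=\sup_{a,b\ge0}\big(\|u_a-u_b\|_\rho-\|u(a)-u(b)\|\big)\ge0.$$
Thus $\kappa$ measures how much the pasts of two nearby orbit points can differ.

A *state* is a triple $\mathfrak s=(u,V,\mu)$, where $(u,V)$ is a history and $\mu$ is a probability measure on $[0,\infty)$. We call the state, or $\mu$,

- *narrow* if $\mu$ is carried by an interval of length $2$;
- *spread* if $(\mu\otimes\mu)\{|a-a'|\ge1\}\ge1/8$.

Fix $\ell>0$. For a state, put $\pi=\int\rho_a\,d\mu(a)$ and $\eta=\int u\,d\pi$, and define
$$Q(x)=\int\Phi_s(x)\,d\pi(s),\qquad \Gamma=\int J(s,s-\ell)\,d\pi(s),$$
$$N=\frac12\int\Big(\iint J\,d\rho_a\,d\rho_a\Big)d\mu(a),\qquad W=\operatorname{Var}_\mu\bar u.$$
The quantities $Q$, $\Gamma$ and $N$ are affine in $\mu$. By (2.1) and (2.2),

$$N+W=\frac12\iint J\,d\pi\,d\pi,\qquad Q(x)=\|x-\eta\|^2+N+W.\tag{4.2}$$

Finally, let $\varepsilon=10^{-6}$ and $0\le\lambda\le e^{-\ell}/2$, and set
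$$\Psi_\lambda(x;\mathfrak s)=Q(x)+\varepsilon\big(7N-W+500\kappa^2+\lambda\Gamma\big),\qquad \psi_\lambda(x)=\inf_{\mathfrak s\text{ narrow}}\Psi_\lambda(x;\mathfrak s).$$

For $t\ge0$, let $\mathfrak s_t=(u,V,\mu*\iota_t)$. A subscript $t$ marks the quantities that belong to this state.

**Lemma 4.2.** *For a narrow state, $7N-W\ge0$, the function $t\mapsto\Gamma_t$ is nonincreasing, and*
$$Q(x)\le\Psi_\lambda(x;\mathfrak s),\qquad \Psi_\lambda(T_tx;\mathfrak s_t)\le\Psi_\lambda(x;\mathfrak s).$$

*Proof.* Write $\pi(s)$ for the density of $\pi$. By (4.2), $7N-W=\frac12\iint Jk\,ds\,ds'$, where
$$k(s,s')=8\int\rho_a(s)\rho_a(s')\,d\mu(a)-\pi(s)\pi(s').$$
Suppose that $\mu$ is carried by $[a_0,a_0+2]$ and that $s'\le s$. Then
$$\int\rho_a(s)\rho_a(s')\,d\mu(a)\ge e^{s'-a_0-2}\pi(s)\ge e^{-2}\pi(s')\pi(s).$$
Since $e^2<8$, we get $k\ge0$.

Passing to $\mathfrak s_t$ translates $k$ along the diagonal. Hence (H3) gives $0\le7N_t-W_t\le7N-W$. Also, $\Gamma_t$ is nonincreasing by (H3), and $Q_t(T_tx)\le Q(x)$ by (H2). □

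A spread state can be replaced by a narrow one with a gain.

**Lemma 4.3.** *For each spread state $\mathfrak s$ there is a narrow state $\mathfrak s^*$ such that*
$$\Psi_\lambda(x;\mathfrak s^*)\le\Psi_\lambda(x;\mathfrak s)-\varepsilon W\qquad\text{for all }x\in C.$$

*Proof.* **Step 1: a new history.** Put $z(s)=\operatorname{Var}_\mu u(s+\cdot)$ and $\sigma^2=z(0)$, and define
$$\tilde u(s)=\int u(s+a)\,d\mu(a),\qquad \tilde V(s)=z(s)+\int V(s+a)\,d\mu(a).$$
By (2.1), the functions attached to this pair are
$$\tilde\Phi_s=\int\Phi_{s+a}\,d\mu(a),\qquad \tilde J(s,s')=\iint J(s+a,s'+a')\,d\mu(a)\,d\mu(a').$$
They satisfy (H2) and (H3). With $y=\tilde u(0)\in C$, define
$$(u^*(s),V^*(s))=\begin{cases}(\tilde u(s),\ \tilde V(s)-\sigma^2),&s\le0,\\ (T_sy,\ 0),&s\ge0.\end{cases}$$

The two definitions agree at $0$, and (H1) is clear. Property (H2) holds on each half-line, and therefore on $\mathbb R$ by the semigroup law. For (H3), let $s'\le s$. While $s\le0$ we have $J^*=\tilde J-2\sigma^2$. Once $s\ge0$ we have $J^*(s,s')=\Phi^*_{s'}(T_sy)$, and (H2) applies. So $\mathfrak s^*=(u^*,V^*,\iota_0)$ is a narrow state.

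**Step 2: the quadratic terms.** We have $\eta^*=\eta$, $W^*=0$ and $Q^*=Q-\sigma^2$. Hence $N^*=N+W-\sigma^2$ by (4.2).

Put $Z=\int z\,d\rho_0$. Jensen's inequality and the definition of $\kappa$ give

$$W\le Z=\frac12\iint\|u_a-u_{a'}\|_\rho^2\,d\mu(a)\,d\mu(a')\le2\sigma^2+\kappa^2.\tag{4.3}$$

Again by Jensen's inequality,
$$\tilde J(s,s-\ell)\le\int J(s+a,s+a-\ell)\,d\mu(a)+z(s)+z(s-\ell).$$
Integrating against $\rho_0$ gives $\Gamma^*\le\Gamma+(1+e^\ell)Z$. Thus $\lambda\Gamma^*\le\lambda\Gamma+Z$.

**Step 3: contraction of $\kappa$.** For $s,a\ge0$,

$$\|u^*(s)-u(s+a)\|\le\|y-u(a)\|,\qquad\text{and}\qquad\int\|y-u(a)\|\,d\mu(a)\le\sigma.\tag{4.4}$$

In particular, $\|u^*-\tilde u\|\le\sigma$ on $\mathbb R$.

Fix $b,b'\ge0$ and put
$$f(a)=\|u_{b+a}-u_{b'+a}\|_\rho,\qquad g(a)=\|u(b+a)-u(b'+a)\|.$$
On $[0,\infty)$, the function $g$ is nonincreasing and $f\le g+\kappa$. For $0\le c\le a$, it follows that
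$$f(a)^2=e^{c-a}f(c)^2+\int_c^ae^{s-a}g(s)^2ds\le\big(g(c)+e^{(c-a)/2}\kappa\big)^2.$$
By (4.4), $g(c)\le\|u^*(b)-u^*(b')\|+2\|y-u(c)\|$.

Take $c=\min\{a,a'\}$ and integrate against $\mu\otimes\mu$. The mean of $\|y-u(c)\|$ is at most $2\sigma$. Since $\mu$ is spread, the mean of $e^{(c-a)/2}$ is at most $1-(1-e^{-1/2})/16\le49/50$. Therefore
$$\|u_b^*-u^*_{b'}\|_\rho\le2\sigma+\int f\,d\mu\le\|u^*(b)-u^*(b')\|+6\sigma+\tfrac{49}{50}\kappa.$$
So $\kappa^*\le\frac{49}{50}\kappa+6\sigma$, and convexity of the square gives $(\kappa^*)^2\le\frac{49}{50}\kappa^2+1800\sigma^2$.

Combining Steps 2 and 3, we obtain
$$\begin{aligned}\Psi_\lambda(x;\mathfrak s^*)-\Psi_\lambda(x;\mathfrak s)+\varepsilon W&\le-\sigma^2+\varepsilon\big(10Z+500((\kappa^*)^2-\kappa^2)\big)\\&\le(-1+900020\,\varepsilon)\sigma^2\le0.\qquad\square\end{aligned}$$

**Lemma 4.4.** *For every state $\mathfrak s$, narrow or not, $\psi_\lambda(x)\le\Psi_\lambda(x;\mathfrak s)$.*

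*Proof.* Let $c$ be a median of $\mu$, and let $q$ be the mass outside $[c-1,c+1]$. If $q=0$, the state is narrow. If $q\ge1/4$, it is spread, and Lemma 4.3 applies.

Let $0<q<1/4$. Denote by $\mu_1$ and $\mu_0$ the normalized restrictions of $\mu$ to $[c-1,c+1]$ and to its complement. Put $\mu_2=(\mu_0+\mu_1)/2$, so that
$$\mu=(1-2q)\mu_1+2q\mu_2.$$
The measure $\mu_1$ is narrow. It gives mass at least $1/4$ to each of $(-\infty,c]$ and $[c,\infty)$, so $\mu_2$ is spread.

Write $\mathfrak s^{(i)}=(u,V,\mu_i)$, with corresponding quantities $W^{(i)}$ and $\eta^{(i)}$, and let $d=\|\eta^{(0)}-\eta^{(1)}\|$. By (2.2),
$$W=(1-q)W^{(1)}+qW^{(0)}+q(1-q)d^2,\qquad W^{(2)}=\tfrac12\big(W^{(0)}+W^{(1)}\big)+\tfrac14d^2.$$
Hence $W\le(1-2q)W^{(1)}+4qW^{(2)}$. All other terms of $\Psi_\lambda$ are affine in $\mu$, so
$$\Psi_\lambda(x;\mathfrak s)\ge(1-2q)\Psi_\lambda(x;\mathfrak s^{(1)})+2q\big(\Psi_\lambda(x;\mathfrak s^{(2)})-\varepsilon W^{(2)}\big).$$
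The right side is at least $\psi_\lambda(x)$ by Lemma 4.3. □

**Lemma 4.5.** *The function $\sqrt{\psi_\lambda}$ is finite and $1$-Lipschitz on $C$. Moreover, the following hold for $x\in C$.*

(i) *$\psi_\lambda(S_\nu x)\le\psi_\lambda(x)+10^6\operatorname{Var}_\nu(T_tx)$ for every probability measure $\nu$ on $[0,\infty)$.*

(ii) *$\frac18D_1(x)^2\le\psi_0(x)\le2D_L(x)^2+6R^2e^{-L}$ for every $L>0$.*

(iii) *With $\phi=\|x-T_\ell x\|$ and any $t\ge\ell$,*
$$\psi_\lambda(x)\ge\psi_0(x)+\varepsilon\lambda\big(\phi-2\sqrt{\psi_\lambda(x)}\big)_+^2,$$
$$\psi_\lambda(T_tx)\le\psi_0(x)+\varepsilon\lambda\big(\phi+2\sqrt{\psi_0(x)}\big)^2.$$

*Proof.* A narrow state is constructed in (ii), so $\psi_\lambda$ is finite. For each narrow state, $\Psi_\lambda(x;\mathfrak s)$ equals $\|x-\eta\|^2$ plus a nonnegative constant. This gives the Lipschitz property.

(i) Let $\mathfrak s$ be narrow, and let $\mathfrak s'=(u,V,\mu*\nu)$. Put $r^2=\operatorname{Var}_\nu(T_tx)$ and $v^2=\operatorname{Var}_\nu\eta_t$. The quantities $\eta',N',\Gamma'$ are the $\nu$-means of $\eta_t,N_t,\Gamma_t$, whereas $W'=\int W_t\,d\nu+v^2$. By (2.1), (4.2) and Lemma 4.2,
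$$\begin{aligned}\Psi_\lambda(S_\nu x;\mathfrak s')&=\int\Psi_\lambda(T_tx;\mathfrak s_t)\,d\nu(t)-\operatorname{Var}_\nu(T_tx-\eta_t)+(1-\varepsilon)v^2\\&\le\Psi_\lambda(x;\mathfrak s)-(v-r)^2+(1-\varepsilon)v^2\\&\le\Psi_\lambda(x;\mathfrak s)+r^2/\varepsilon.\end{aligned}$$
Apply Lemma 4.4 to $\mathfrak s'$ and take the infimum over $\mathfrak s$.

(ii) Let $\mathfrak s$ be narrow and $0\le t\le1$. Since $\rho_a\le e^t\rho_{a+t}$ and $\Phi_s\ge0$,
$$\|T_tx-\eta\|^2\le Q(T_tx)\le eQ_t(T_tx)\le eQ(x).$$
Thus $\|x-T_tx\|^2\le(1+\sqrt e)^2Q(x)\le8\Psi_0(x;\mathfrak s)$, which is the lower bound.

For the upper bound, take $\mu=\iota_0$ and
$$(u(s),V(s))=\begin{cases}(T_{s+L}x,\ 0),&s\ge-L,\\(0,\ 4R^2),&s<-L.\end{cases}$$
Property (H2) holds because $0$ is fixed and $\operatorname{diam}C\le2R$. If one of $s,s'$ is at least $-L$, then (H3) follows from (H2). Otherwise $J(s,s')=8R^2$ is the maximum of $J$. So this pair is a history.

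For this state, $W=0$ and $N\le Q(x)\le D_L(x)^2+5R^2e^{-L}$. For $a\ge0$ we have $\|u_a-u(a)\|_\rho^2\le D_L(x)^2+4R^2e^{-L}$. Hence $\kappa^2\le4D_L(x)^2+16R^2e^{-L}$, and the upper bound follows.

(iii) In $H\times\mathbb R^2$, compare the points $(x,0,0)$ and $(T_\ell x,0,0)$ with $(u(s),\sqrt{V(s)},0)$ and $(u(s+\ell),0,\sqrt{V(s+\ell)})$. The triangle inequality and (H2) give
$$\big|\phi-\sqrt{J(s+\ell,s)}\big|\le2\sqrt{\Phi_s(x)}.$$
Taking norms in $L^2(\pi)$, we get $|\phi-\sqrt{\Gamma_\ell}|\le2\sqrt{Q(x)}$.

For a narrow state, $\Gamma_t\le\Gamma_\ell\le\Gamma$. Lemma 4.2 therefore gives
$$\Psi_\lambda(x;\mathfrak s)\ge\psi_0(x)+\varepsilon\lambda\big(\phi-2\sqrt{\Psi_\lambda(x;\mathfrak s)}\big)_+^2,$$
$$\Psi_\lambda(T_tx;\mathfrak s_t)\le\Psi_0(x;\mathfrak s)+\varepsilon\lambda\big(\phi+2\sqrt{\Psi_0(x;\mathfrak s)}\big)^2.$$
Use a minimizing sequence for $\psi_\lambda(x)$ in the first inequality, and one for $\psi_0(x)$ in the second. □

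### 4.2. Convergence of the residuals

**Theorem 4.6.** *For arbitrary measures $\nu_n$, all $h,L>0$ and all $m\le n$,*
$$D_h(x_n)^2\le16D_{Lh}(x_m)^2+48R^2e^{-L}+8\cdot10^6\big(\|x_m\|^2-\|x_n\|^2\big).$$
*In particular,*

$$\lim_{h\to0}\ \sup_nD_h(x_n)=0.\tag{4.5}$$

*Proof.* Take $h$ as the unit of time. Sum Lemma 4.5(i) using (4.1), and apply Lemma 4.5(ii) at both ends.

For (4.5), first choose $m$ and $L$ so that the last two terms are small for all $n\ge m$. Then let $h\to0$, using the continuity of the orbits of $x_1,\dots,x_m$. □

Let $\xi_n,\xi_n'$ ($n\ge1$) be independent random variables, where $\xi_n$ and $\xi_n'$ have law $\nu_n$. Put
$$\beta_n=\mathbb E\min\{|\xi_n-\xi'_n|,1\}^2.$$
The next lemma is a probabilistic form of a comparison argument of Kobayashi [11].

**Lemma 4.7.** *Let $m\le n$ and $0<h\le1$. Put $Y=\sum_{k=m}^{n-1}\xi_k$ and $B=\sum_{k=m}^{n-1}\beta_k$. There is $\tau\ge0$ such that*
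$$\mathbb P(|Y-\tau|>h)\le B/h^2,\qquad \|x_n-T_{\tau+h}x_m\|\le D_{2h}(x_m)+2RB/h^2.$$

*Proof.* The variables $\zeta_k=\xi_k-\xi_k'$ are independent and symmetric. By truncation and Chebyshev's inequality,
$$\mathbb P\Big(\Big|\sum\zeta_k\Big|>h\Big)\le\sum\mathbb P(|\zeta_k|>1)+h^{-2}\sum\mathbb E\big[\zeta_k^21_{\{|\zeta_k|\le1\}}\big]\le B/h^2.$$
By Fubini's theorem, some value $\tau$ of $\sum\xi_k'$ satisfies the first inequality.

Put $f_k(s)=\|x_k-T_sx_m\|$ for $s\ge0$, and $f_k(s)=2R$ for $s<0$. For $s,t\ge0$ we have $\|T_tx_k-T_sx_m\|\le f_k(s-t)$. Hence $f_{k+1}(s)\le\mathbb Ef_k(s-\xi_k)$ for all $s\in\mathbb R$. Iterating gives $f_n(\tau+h)\le\mathbb Ef_m(\tau+h-Y)$, which proves the second inequality. □

**Lemma 4.8.** (a) *Suppose $\sum\beta_n<\infty$. For each $\gamma>0$ and all large $m$, there are times $\tau_n\ge0$ with $\|x_n-T_{\tau_n}x_m\|\le\gamma$ for all $n\ge m$. Under* (C1) *they can be chosen with $\tau_n\to\infty$.*

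(b) *Suppose $\sum\beta_n=\infty$. Then $\inf_{t\ge s}\|x_n-T_tx_n\|\to0$ for every $s\ge0$.*

(c) *Under* (C1), *for all $a,s\ge0$ and $p\in F(\mathcal S)$, each of the following tends to $0$:*
$$\|x_n-T_ax_n\|-\|T_sx_n-T_{s+a}x_n\|,\qquad\|x_n-p\|-\|T_sx_n-p\|,\qquad\operatorname{dist}(x_n,T_sC).$$

*Proof.* (a) By (4.5), choose $h\le1$ with $\sup_nD_{2h}(x_n)\le\gamma/2$. Apply Lemma 4.7 with $m$ so large that $B/h^2\le1/2$ and $2RB/h^2\le\gamma/2$ for all $n\ge m$.

Under (C1), $\mathbb Ee^{-Y}=\prod\mathbb Ee^{-\xi_k}\to0$ as $n\to\infty$. Thus $Y\to\infty$ in probability, and the times given by Lemma 4.7 tend to infinity.

(b) Fix $\gamma>0$, and call $k$ *good* if $r_k^2<\gamma^2\beta_k$. By (4.1), infinitely many indices are good. If $k$ is good, comparing expectations gives times $t<t'$ such that
$$\|T_tx_k-x_{k+1}\|^2+\|T_{t'}x_k-x_{k+1}\|^2<2\gamma^2\min\{t'-t,1\}^2.$$
Put $v=T_tx_k$ and $d=t'-t$. Then $\|v-x_{k+1}\|\le2\gamma$ and $\|v-T_dv\|\le2\gamma\min\{d,1\}$. By (2.4), the time $b=d\lceil1/d\rceil\ge1$ satisfies $\|v-T_bv\|\le4\gamma$.

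For large $n$, let $k$ be the last good index below $n$. As $n\to\infty$ we have $k\to\infty$, and so
$$\sum_{k<j<n}\beta_j\le\gamma^{-2}\sum_{j>k}r_j^2\longrightarrow0.$$
By (4.5) and Lemma 4.7, for all large $n$ there is $\tau$ with $\|x_n-T_\tau x_{k+1}\|\le2\gamma$. Hence $\|x_n-T_\tau v\|\le4\gamma$, and $\|x_n-T_bx_n\|\le12\gamma$. This proves (b) for $s=1$. The general case follows from (2.4).

(c) Let $E(x)$ be the sum of the three expressions, with $x$ in place of $x_n$. Each expression is nonnegative, and $E$ is $7$-Lipschitz.

The functions $\|T_\tau x-T_{\tau+a}x\|$ and $\|T_\tau x-p\|$ are nonincreasing in $\tau$. It follows that $E(T_\tau x)\to0$ as $\tau\to\infty$, and that $E(x)\le4\|x-T_tx\|$ for $t\ge s$. The first fact gives (c) in case (a), and the second gives it in case (b). □

**Theorem 4.9.** *Let $\mathcal S$ be a nonexpansive semigroup on $C$ with $F(\mathcal S)\ne\emptyset$, and let $\{x_n\}$ be generated by* (1.3) *with arbitrary probability measures. Then*
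$$\lim_{n\to\infty}\|x_n-T_sx_n\|$$
*exists for every $s\ge0$. The convergence is uniform for $s$ in bounded intervals.*

*Proof.* Fix $s>0$ and $\gamma>0$, and put $\phi_n=\|x_n-T_sx_n\|$. If $\sum\beta_n<\infty$, Lemma 4.8(a) gives $\phi_n\le\phi_m+2\gamma$ for all large $m$ and all $n\ge m$. Since $\gamma$ is arbitrary, the limit exists in this case.

Let $\sum\beta_n=\infty$. By (4.5) and Lemma 4.5(ii), we can choose the unit of time so small that $\psi_0(x_n)\le\gamma^2$ for all $n$. Let $\ell$ be the time $s$ measured in this unit. Choose $\lambda\in(0,e^{-\ell}/2]$ with $\varepsilon\lambda(2R+2\gamma)^2\le3\gamma^2$.

By Lemma 4.5(i) and (4.1), the limits $A_0=\lim\psi_0(x_n)$ and $A_\lambda=\lim\psi_\lambda(x_n)$ exist. Lemma 4.8(b) gives times $\tau_n\ge\ell$ with $\|x_n-T_{\tau_n}x_n\|\to0$. Hence $\psi_\lambda(T_{\tau_n}x_n)\to A_\lambda$ as well.

The second inequality in Lemma 4.5(iii) now gives
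$$A_\lambda\le A_0+\varepsilon\lambda(\liminf\phi_n+2\gamma)^2\le4\gamma^2.$$
The first inequality then gives
$$A_\lambda\ge A_0+\varepsilon\lambda(\limsup\phi_n-4\gamma)_+^2.$$
So $\limsup\phi_n\le\liminf\phi_n+6\gamma$, and the limit exists. Uniformity follows because the functions $s\mapsto\|x_n-T_sx_n\|$ are equicontinuous by (4.5). □

### 4.3. The criterion for weak convergence

**Theorem 4.10.** *Let $\{\nu_n\}$ be probability measures on $[0,\infty)$ and let $\Sigma\subset(0,\infty)$. The following are equivalent.*

(i) *Conditions* (C1) *and* (C2) *hold.*

(ii) *For every nonexpansive semigroup $\mathcal S$ on a closed convex subset of a real Hilbert space, with $F(\mathcal S)\neq\emptyset$ and $\operatorname{sp}(\mathcal S)\subset\Sigma$, the iteration* (1.3) *converges weakly to a point of $F(\mathcal S)$, for every starting index and starting point.*

*Moreover, if* (C1) *holds and $\operatorname{sp}(\mathcal S)=\emptyset$, then $\|x_n-T_sx_n\|\to0$ for all $s\ge0$.*

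*Proof.* The implication (ii)⇒(i) follows from the linear systems of Section 3 and Example 3.2.

Assume (i). The conditions are unaffected by deleting finitely many terms, so we may start at index $1$. Let $x_{n_j}\rightharpoonup q$. By (2.3) and Lemma 2.1, it suffices to prove that $q\in F(\mathcal S)$.

**Step 1: a linear piece of the ultrapower.** This step is a noncompact counterpart of the description of limit sets by Dafermos and Slemrod [7].

Let $\tilde C\subset\tilde H$ be the closure of the set of classes of sequences in $C$. It is convex, and $\Pi\tilde C\subset C$. The mappings $T_t$ act coordinatewise and extend to nonexpansive mappings of $\tilde C$ that satisfy the semigroup law.

Put $X=[x_{n_j}]$ and $X_t=T_tX$, so that $\Pi X=q$. The curve $t\mapsto X_t$ is continuous by (4.5). By Lemma 4.8(c),

$$\|X_{s+a}-X_s\|=\|X_a-X\|,\qquad\|X_s-p\|=\|X-p\|\quad(p\in F(\mathcal S)).\tag{4.6}$$

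Since $0\in F(\mathcal S)$, the inner product $\langle X_s,X_t\rangle$ is a continuous, even, positive definite function of $s-t$. By Bochner's theorem it equals $\int e^{i\omega(s-t)}d\mathfrak m(\omega)$ for a finite symmetric positive measure $\mathfrak m$ on $\mathbb R$.

The correspondence $X_t\mapsto e^{i\omega t}$ therefore identifies the closed span of the $X_t$ with a real subspace of $L^2(\mathfrak m;\mathbb C)$. Let $U_t$ be multiplication by $e^{i\omega t}$, and let $K\subset\tilde C$ be the closed convex hull of the $X_t$. For a convex combination $k=\sum c_iX_{s_i}$, (2.1) gives
$$\|T_tk-U_tk\|^2=\sum c_i\|T_tk-X_{s_i+t}\|^2-\sum c_i\|k-X_{s_i}\|^2\le0.$$
By continuity, $T_t=U_t$ on $K$. In particular, $K$ is invariant.

**Step 2: the support of $\mathfrak m$.** Let $f\in\mathcal N$ and put $\Lambda x=\int f(s)T_sx\,ds$. For every $t$,
$$\|\Lambda x_n\|\le\|f\|_1\operatorname{dist}(x_n,T_tC)+\sup_{x\in C}\|\Lambda T_tx\|.$$
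Hence $\Lambda x_n\to0$ by Lemma 4.8(c).

By (4.5), the integrals $\Lambda x_n$ can be approximated by finite sums uniformly in $n$. Therefore $\int f(s)X_s\,ds=[\Lambda x_{n_j}]=0$, which says that $\hat f=0$ in $L^2(\mathfrak m)$. Since $\hat f$ is continuous, it vanishes on the support of $\mathfrak m$. This support thus lies in $\{0\}\cup\pm\operatorname{sp}(\mathcal S)$.

If $\operatorname{sp}(\mathcal S)=\emptyset$, it follows that $X_s=X$ for all $s$. Together with Theorem 4.9, this proves the last assertion of the theorem.

**Step 3: comparison with linear iterations.** Start (1.3) at any index $m$ from any $k\in K$. The iterates stay in $K$ and equal
$$k_n=\hat\nu_m\cdots\hat\nu_{n-1}\,k.$$
By (C2), Step 2 and dominated convergence, $k_n\to1_{\{0\}}k$ in norm. This limit is the same element $\bar X=1_{\{0\}}$ for every $k\in K$, because that is true for every $X_t$. The point $\bar X$ belongs to $K$, is fixed by all $T_t$, and is orthogonal to $X-\bar X$.

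Nonexpansiveness gives $\|x_{n+1}-k_{n+1}\|\le\|x_n-k_n\|$. Taking $k=\bar X$ shows that $d=\lim\|x_n-\bar X\|$ exists. For general $k$ we obtain
$$\|x_m-k\|\ge d\qquad\text{for all }m\text{ and all }k\in K.$$
Choose $k=\bar X+\gamma(X-\bar X)$ with $0<\gamma\le1$, and let $m=n_j\to\infty$. Then
$$-2\gamma\langle q-\bar X,X-\bar X\rangle+\gamma^2\|X-\bar X\|^2\ge0.$$
Divide by $\gamma$ and let $\gamma\to0$. With $p=\Pi\bar X$, this gives

$$\langle q,q-p\rangle=\langle q-\bar X,X-\bar X\rangle\le0.\tag{4.7}$$

**Step 4: identification of $q$.** The point $p\in C$ is the unique nearest point of $H$ to $\bar X$, and $\|\bar X-T_tp\|\le\|\bar X-p\|$. Hence $p\in F(\mathcal S)$.

By (4.6), applied to $p$ and to $0$, the function $t\mapsto\langle X_t,p\rangle$ is constant. So $\langle\cdot,p\rangle$ is constant on $K$, and
$$\langle p,q-p\rangle=\langle p,X-\bar X\rangle=0.$$
Subtracting this from (4.7) gives $q=p\in F(\mathcal S)$. □

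## 5. Some applications

### 5.1. The iteration without inertia

For $\nu_n=(1-\alpha_n)\iota_0+\alpha_n\iota_{t_n}$ we have $1-|\hat\nu_n(\omega)|^2=4\alpha_n(1-\alpha_n)\sin^2(\omega t_n/2)$. Theorem 4.10 with $\Sigma=(0,\infty)$ gives the following.

**Corollary 5.1.** *Let $\alpha_n\in[0,1]$ and $t_n\ge0$. The iteration* (1.1) *converges weakly to a common fixed point, for every semigroup with $F(\mathcal S)\ne\emptyset$ and every starting index and point, if and only if*
$$\sum\alpha_n(1-\alpha_n)\sin^2(\omega t_n)=\infty\quad\text{for every }\omega>0.$$

### 5.2. Double inertial steps

From now on $C=H$.

**Theorem 5.2.** *Assume* (A), *and consider* (1.2) *with $T_{t_n}$ replaced by $S_{\nu_n}$, for arbitrary probability measures $\nu_n$ on $[0,\infty)$.*

(i) *For every semigroup with $F(\mathcal S)\ne\emptyset$, the iterates satisfy* (4.5) *and the conclusion of Theorem 4.9. If* (C1) *holds and $\operatorname{sp}(\mathcal S)=\emptyset$, all the residuals tend to $0$.*

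(ii) *Let $\Sigma\subset(0,\infty)$. The iterates converge weakly to a common fixed point, for every such semigroup with $\operatorname{sp}(\mathcal S)\subset\Sigma$ and all starting indices and points, if and only if* (C1) *holds and*

$$\sum_n\big(1-\operatorname{Re}\hat\nu_n(\omega)\big)=\infty\quad\text{for every }\omega\in\Sigma.\tag{5.1}$$

*Proof.* We approximate the iterates uniformly by sequences of the form (1.3). The weights below are those of Attouch and Cabot [3]. Comparison with restarted exact iterations is a standard device; see [14].

Put $G_n=I-S_{\nu_n}$, so that $\Delta_{n+1}=a_n\Delta_n-\alpha_nG_nz_n$. Define
$$e_n=\sum_{j\ge n}a_n\cdots a_j,\qquad w_n=x_n+e_n\Delta_n,\qquad\lambda_n=\alpha_n(1+e_{n+1}).$$
Since $e_n=a_n(1+e_{n+1})$, we have

$$w_{n+1}=w_n-\lambda_nG_nz_n,\qquad\alpha\le\lambda_n\le1/(1-\bar a).\tag{5.2}$$

Fix an integer $k\ge2/(1-\bar a)$. Put $\gamma_n=\lambda_n/k\in[\alpha/k,1/2]$, and $w_{n,i}=w_n-i\gamma_nG_nz_n$ for $0\le i\le k$. By Lemma 2.2, both $\|\Delta_n\|$ and $\|G_nz_n\|$ are square summable. Hence $\sum_{n,i}\|w_{n,i}-z_n\|^2<\infty$.

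For $v\in H$, let $g=G_nz_n-G_nv$. Nonexpansiveness gives $2\langle z_n-v,g\rangle\ge\|g\|^2$. Thus

$$\begin{aligned}\|w_{n,i+1}-(v-\gamma_nG_nv)\|^2&\le\|w_{n,i}-v\|^2-\gamma_n(1-\gamma_n)\|g\|^2+2\gamma_n\|w_{n,i}-z_n\|\,\|g\|\\&\le\|w_{n,i}-v\|^2+\|w_{n,i}-z_n\|^2.\end{aligned}$$

Let $v^{m}_m=w_m$ and $v^{m}_{n+1}=(I-\gamma_nG_n)^kv^{m}_n$. Summing the last inequality gives

$$\lim_{m\to\infty}\ \sup_{n\ge m}\|x_n-v_n^{m}\|=0.\tag{5.3}$$

The sequence $v^m$ consists of every $k$th iterate of (1.3) for the measures $\nu_n'=(1-\gamma_n)\iota_0+\gamma_n\nu_n$, each repeated $k$ times. These measures inherit (C1). So (i) follows from (5.3) and Theorems 4.6, 4.9 and 4.10.

Moreover,
$$1-|\hat\nu_n'|^2=\gamma_n(1-|\hat\nu_n|^2)+\gamma_n(1-\gamma_n)|1-\hat\nu_n|^2\ge2\gamma_n(1-\gamma_n)(1-\operatorname{Re}\hat\nu_n).$$
Under (C1) and (5.1), Theorem 4.10 therefore gives $v^m_n\rightharpoonup p_m\in F(\mathcal S)$. By (5.3), $\{p_m\}$ is a Cauchy sequence and $\{x_n\}$ converges weakly to its limit, which lies in $F(\mathcal S)$.

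Conversely, suppose that (C1) or (5.1) fails. For the corresponding linear system of Section 3, $S_{\nu_n}$ is multiplication by a number $\chi_n$ with $|\chi_n|\le1$, and $d_n=2(1-\operatorname{Re}\chi_n)$ is summable. Also
$$|G_nz|^2\le2\langle z,G_nz\rangle=d_n|z|^2.$$
Start at index $m$ with $x_{m-1}=x_m=1$. The recursion for $\Delta_n$ and (5.2) give a constant $c$, independent of $m$ and $n$, such that
$$\sum_{j=m}^{n+1}|\Delta_j|^2\le c\sum_{j=m}^nd_j|z_j|^2,\qquad\big||w_{n+1}|^2-|w_n|^2\big|\le c\big(d_n|z_n|^2+|\Delta_n|^2\big).$$
As long as $|z_m|,\dots,|z_n|\le2$, it follows, with another such constant $c'$, that
$$\big||w_{n+1}|^2-1\big|+|z_{n+1}-w_{n+1}|^2\le c'\sum_{j\ge m}d_j.$$
Choose $m$ so that the right side is at most $1/16$. By induction, $|z_n|\le2$ and $|w_n|\ge1/2$ for all $n\ge m$. Since $w_n-x_n\to0$, the iterates do not converge to the only common fixed point $0$. □

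Taking $\nu_n=\iota_{t_n}$, and using (3.1) and Example 3.2, gives the next result. Its second part contains [17, Theorem 5.6].

**Corollary 5.3.** *Assume* (A), *and let $t_n\ge0$. Weak convergence of* (1.2) *to a common fixed point, from all starting indices and points, holds*

(i) *for all semigroups with $F(\mathcal S)\ne\emptyset$ if and only if* (1.4) *holds;*

(ii) *for all u.a.r. semigroups with $F(\mathcal S)\ne\emptyset$ if and only if $\sum t_n=\infty$.*

### 5.3. Asymptotic regularity

In [17], the u.a.r. hypothesis serves to make the residuals tend to $0$. By Theorem 5.2(i), it is enough to verify this along a subsequence. Suitable times therefore give the same conclusion for every semigroup.

**Corollary 5.4.** *Assume* (A) *and $F(\mathcal S)\ne\emptyset$, and let $\{x_n\}$ be generated by* (1.2). *Let $\{h_n\}$ be either $\{t_n\}$ or $\{|t_{n+1}-t_n|\}$. Then $\|x_n-T_sx_n\|\to0$ for every finite cluster point $s$ of $\{h_n\}$. The same holds for all $s\ge0$ in each of the following cases:*

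(a) *$\{h_n\}$ has two finite positive cluster points with irrational ratio;*

(b) *$\sum_{h_n\le\gamma}h_n^2=\infty$ for every $\gamma>0$.*

*Proof.* By Lemma 2.2, $\|x_n-T_{t_n}x_n\|$ and $\|x_n-T_{t_{n+1}}x_n\|$ are square summable. By (2.4), so is $\|x_n-T_{h_n}x_n\|$. Theorem 5.2(i) shows that $\phi(s)=\lim\|x_n-T_sx_n\|$ is continuous and vanishes at the finite cluster points of $\{h_n\}$.

By (2.4), the zero set of $\phi$ is closed under sums and nonnegative differences. In case (a) it is therefore dense, so $\phi=0$.

In case (b), for each $\gamma>0$ infinitely many $n$ satisfy $0<h_n\le\gamma$ and $\|x_n-T_{h_n}x_n\|\le\gamma h_n$. For these $n$, (2.4) gives $\|x_n-T_sx_n\|\le\gamma s+D_\gamma(x_n)$. Letting $\gamma\to0$ and using (4.5), we get $\phi(s)=0$. □

## 6. Examples

Call $\{t_n\}$ *universal* if it satisfies (1.4). This property survives any rearrangement of the times and the insertion of arbitrary further times.

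**Example 6.1.** The sequence $t_n=n^a$ is universal exactly when $a\ge-1/2$ and $a\notin\{0,1,2,\dots\}$.

For $a<0$, compare the series with $\sum n^{2a}$. For integers $a\ge0$, take $\omega=\pi$. For nonintegers $a>0$, the sequence $\{cn^a\}$ is uniformly distributed modulo $1$ for every $c\ne0$ [12], so the series diverges.

Among the four sequences tested in [17], only $\sqrt n$ is universal, since the other three take integer values. For $t_n=\sqrt n$, Corollary 5.4(b) also shows that all residuals tend to $0$.

**Example 6.2.** Let $t_{2n}=n!$ and $t_{2n-1}=n^{-a}$ with $a>0$. These times accumulate at both $0$ and $\infty$. They are universal exactly when $a\le1/2$. In that case all residuals tend to $0$ by Corollary 5.4(b), in whatever order the times are used.

**Example 6.3.** For $b>1$, the sequence $t_n=b^n$ is universal exactly when $b$ is not a Pisot number. A Pisot number is a real algebraic integer greater than $1$ whose other conjugates lie in the open unit disc. By Pisot's theorem [15], these are precisely the $b>1$ for which $\sum\sin^2(\omega b^n)<\infty$ for some $\omega>0$.

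**Example 6.4.** Replace $T_{t_n}$ in (1.2) by the mean $\frac1{t_n}\int_0^{t_n}T_s\,ds$, with $t_n>0$. Then
$$1-\operatorname{Re}\hat\nu_n(\omega)=1-\frac{\sin(\omega t_n)}{\omega t_n},$$
which is comparable to $\min\{\omega t_n,1\}^2$. Under (A), weak convergence to a common fixed point therefore holds for all semigroups and starting indices exactly when $\sum t_n^2=\infty$. The averaging intervals may even shrink to a point.

## 7. Conclusions

For one-parameter nonexpansive semigroups with a common fixed point in a Hilbert space, every residual of (1.3) converges, whatever the averaging measures. Over the class of semigroups with spectrum in a given set, weak convergence from all starting indices is decided by scalar decay and plane rotations. Both statements hold with double inertial steps under (A).

We have not shown that (1.4) alone makes the limits of the residuals equal to $0$; Corollary 5.4 gives sufficient conditions for this. The construction of the Lyapunov function uses the total order of time, and we make no claim for semigroups with several parameters.
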